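# Escaping From Saddle Points When Delays Depend on the Iterates: Exponential Lower Bounds and an Optimal Step-Size Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

With a small step size, asynchronous coordinate gradient descent (ACGD) finds first-order stationary points under every schedule with bounded delays, even one that depends on the iterates. We ask whether random perturbation gives the same robustness at second order. For the standard step sizes it does not. With two workers and delays of at most four, ACGD can be made to converge to a $d$-dimensional saddle of polynomial condition number from all but an $e^{-\Omega(d)}$ fraction of directions. Adding noise to every update also fails, with an escape time exponential in the condition number already in dimension two.

We then give a repair, which is to make each step proportional to the duration of its computation. One Gaussian perturbation then escapes under all schedules simultaneously. With $W$ workers and delay bound $\tau$, this finds an $\epsilon$-second-order stationary point in $\tilde{\mathcal O}(\tau\sqrt W/\epsilon^2)$ iterations, with poly-logarithmic dependence on the dimension. The escape time is optimal, up to logarithmic factors, among all rules that set the step size from the delay.

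## 1 Introduction

Gradient descent with a small random perturbation finds approximate local minima almost as quickly as it finds stationary points (Jin et al., 2017). Large problems are often solved asynchronously, so one would like the same guarantee when workers do not wait for each other. Bornstein, Liu, Li and Huang (2022) posed this problem for ACGD, in which each worker owns one block of coordinates. Their goal was a poly-logarithmic dependence on the dimension, assuming only that delays are bounded.

A bound on the delays does not make them independent of the iterates. Computing time can depend on the sparsity or size of the numbers involved, and Bornstein et al. name expensive blocks as one source of delay. This dependence is harmless at first order, because the descent inequalities hold along every schedule. Escape proofs work differently. They show that, for a fixed schedule, the set of bad perturbations is thin. If the schedule reacts to the perturbation, what matters is the union of these thin sets over all schedules.

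We show that this union can contain almost everything, and we determine how the step sizes must be chosen to keep it small.

**Summary of Contributions.**

**(1)** With two workers and delays of at most four, perturbed ACGD can need $e^{\Omega(d)}$ perturbations to leave one saddle. This holds for constant steps and for all rules that down-weight or drop stale updates (Theorem 1).

**(2)** With Gaussian noise in every update, escape from a saddle of curvature $-\gamma$ can take $e^{\Omega(L/\gamma)}$ iterations. It suffices that the worker holding the larger coordinate runs twice as fast as the other (Theorem 2).

**(3)** Steps proportional to the delay restore almost dimension-free convergence to second-order stationary points, however the delays depend on the iterates (Theorem 5).

**(4)** Every delay-based step-size rule needs $\Omega(\tau\sqrt W L/\gamma)$ iterations to escape, which matches our method. A rule that escapes with constant probability must nearly double its step when the delay doubles (Theorem 3 and Corollary 4).

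Within this family of methods, asynchronous escape is therefore slower than synchronous perturbed gradient descent by a factor of $\tilde\Theta(\sqrt W)$ in the worst case.

## 2 Related Work

**Escape by First-Order Algorithms.** Ge et al. (2015) and Jin et al. (2017) proved efficient escape using noise. Du et al. (2017) showed that unperturbed gradient descent can take exponential time along a chain of saddles. Our lower bounds concern a single saddle and hold in the presence of perturbations. Our algorithm subtracts the gradient at an anchor point in order to extract negative curvature. That device is due to Xu et al. (2018) and Allen-Zhu and Li (2018).

**Escape by Coordinate Algorithms.** Almost sure avoidance of strict saddles is known for cyclic orders (Lee et al., 2019). Lu et al. (2018) give an escape rate for two alternating blocks. In both works the order is independent of the iterates.

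**Convergence of Asynchronous Algorithms.** First-order convergence under arbitrary bounded delays is classical (Bertsekas and Tsitsiklis, 1989; Sun et al., 2017). Adversarial schedulers have been studied for convex problems (Alistarh et al., 2018; Cheung et al., 2018). The closest second-order works are Wang et al. (2019), on asynchronous SGD, and Bornstein et al. (2022). Both couple two runs that share a schedule, and we use no result from either. To our knowledge, second-order guarantees for ACGD under iterate-dependent schedules have not been proved before.

Step sizes proportional to computing times were used by Mahran et al. (2026) to remove the bias of asynchronous SGD with fixed worker speeds. Their guarantee is first-order. We also use virtual iterates (Mania et al., 2017), the description of asynchrony by a diagonally scaled flow (Borkar, 1998), and the dyadic decomposition of a triangular matrix (see Kwapień and Pełczyński, 1970). Stabilization by switching (Liberzon, 2003) and Brownian ratchets (Reimann, 2002) motivate the lower bounds.

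## 3 Problem Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_V$ for the orthogonal projection onto $V$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

**Problem Setting.** We minimize $f:\mathbb R^d\to\mathbb R$ and put $\Delta_f=f(x^0)-\inf f$.

**Assumption 1.** The function $f$ is bounded below, $\nabla f$ is $L$-Lipschitz, and $\nabla^2f$ is $\rho$-Lipschitz.

**Definition 1.** A point $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\sqrt{\rho\epsilon}$.

**ACGD Setting.** We use the protocol of Bornstein et al. There are $W\ge2$ workers, and $P_i$ projects onto the coordinates owned by worker $i$. Every worker first reads $x^0$. At iteration $j$, worker $i_j$ delivers its block gradient and then reads $x^{j+1}$.

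Let $r_j$ be the index of the iterate at which the delivered gradient was computed. Call $s_j=j+1-r_j$, the delay plus one, the *duration* of the job. A *step-size rule* is a function $\psi$ from durations to $[0,1/L]$, and the update is

$$x^{j+1}=x^j-\psi(s_j)\,P_{i_j}\nabla f(x^{r_j}).\tag{1}$$

Ordinary ACGD has constant $\psi$. Down-weighting or dropping stale updates gives a nonincreasing $\psi$.

**Schedules and Bounded Delays.** A schedule $i_0i_1\cdots$ is *$\tau$-bounded* if every worker occurs among any $\tau+1$ consecutive letters. A scheduler is *adaptive* if $i_j$ may depend on $x^0,\dots,x^j$ and on its earlier choices.

**Hard Instances.** A *$\gamma$-saddle matrix* is a symmetric $H$ with $\|H\|\le L$, one eigenvalue $-\gamma<0$ with unit eigenvector $u$, and all other eigenvalues positive. Our lower bounds are stated for $\frac12x^\top Hx$. They transfer to Assumption 1 through

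$$f_{H,R}(x)=\tfrac12x^\top Hx+\varphi(\langle u,x\rangle),\qquad \varphi''(t)=\min\{2\gamma,\rho(|t|-R)_+\},\quad\varphi(0)=\varphi'(0)=0 .$$

This function satisfies Assumption 1. Its critical points are the saddle $0$ and two nondegenerate global minima, and $f_{H,R}(0)-\inf f_{H,R}\le C\gamma(R+\gamma/\rho)^2$. It equals the quadratic on the slab $|\langle u,x\rangle|\le R$. If $\epsilon<\gamma^2/\rho$, this slab contains no $\epsilon$-second-order stationary point.

## 4 Adaptive Schedules: Exponential Barriers to Escape

**A Single Perturbation.** We first start ACGD from a random point near the saddle.

**Theorem 1 (Two-Worker Trap).** *For every sufficiently large $d$ there are a partition of the coordinates into two blocks, a saddle matrix $H$ with all eigenvalues at least $Ld^{-C}$ in absolute value, and a cone $\mathcal K\subset\mathbb R^d$ with the following properties.*

*(a) $\mathcal K$ contains all but an $e^{-cd}$ fraction of the unit sphere.*

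*(b) For every nonincreasing rule $\psi$ with $\psi(1)>0$, there is an adaptive $4$-bounded scheduler such that, for every $x^0\in\mathcal K$,*

$$\sup_j\|x^j\|\le d^C\|x^0\|\qquad\text{and}\qquad x^j\to0 .$$

**Remark.** **(1)** Take $L=\rho=1$, perturbations of radius at most $1$, and $R=d^C$. Then $\Delta_f$ and $1/\epsilon$ can be taken polynomial in $d$, yet $e^{\Omega(d)}$ independent perturbations of the saddle are needed. In particular, Theorem 5 of Bornstein et al. fails if its bounded delays may depend on the iterates.

**(2)** One matrix defeats all step sizes, however small. Its norm is smaller than $L$ by a polynomial factor, so the steps are well inside the range where first-order convergence holds.

**(3)** For a fixed schedule, the starting points that converge to $0$ form a linear subspace. The theorem says that these subspaces together cover $\mathcal K$.

**Proof Sketch.** On a quadratic with separated eigenvalues, running the workers at different speeds approximately performs oblique projections. We build a finite sequence of such projections that merges two components of the iterate into a larger one. A binary tree of these merges concentrates the perturbation in one slowly decaying direction. The scheduler then uses that direction to cancel the unstable component forever. Appendix B gives the proof.

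**Persistent Noise.** Now let $d=W=2$ and $\psi\equiv\eta\in(0,1/L]$. Add an independent $\mathcal N(0,\sigma^2)$ variable, with $\sigma>0$, to every delivered partial derivative. Schedule in rounds of three updates, using the word $112$ if $|x_1|\ge|x_2|$ at the start of the round and $122$ otherwise. This schedule is $2$-bounded.

**Theorem 2 (Noisy Trap).** *For every $0<\gamma\le L$ there is a $2\times2$ $\gamma$-saddle matrix such that, for all $\eta$, $\sigma$ and $J\ge1$, this process started at $0$ satisfies*

$$\Pr\Big[\max_{j\le J}|\langle u,x^j\rangle|\ge\sigma/\gamma\Big]\le CJ^2e^{-cL/\gamma}.$$

**Proof Sketch.** The two coordinates are joined by a spring, which the noise keeps stretched. The outer coordinate is pulled inward twice as often as the inner one is pulled outward. The resulting drift overcomes the negative curvature. Appendix C gives the proof.

**Arbitrary Step-Size Rules.** With more workers, the next theorem constrains every rule.

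**Theorem 3 (Necessary Step Sizes).** *Let $3\le W\le s\le(\tau+1)/2$ with $s$ an integer, let $0<\gamma\le cL$, and let $\psi$ be any rule. There is a $\gamma$-saddle matrix in dimension $d=W$ with the following properties.*

*(a) Suppose $\psi(2s)>0$, and put*

$$\theta=\min\Big\{1,\ \Big|1-\frac{2\psi(s)}{\psi(2s)}\Big|+L\psi(2s)\Big\}.$$

*If the direction of $x^0$ is uniform, an adaptive $\tau$-bounded scheduler achieves $\sup_j\|x^j\|\le C\|x^0\|$ and $\langle u,x^j\rangle\to0$ with probability at least $1-Ce^{-c\theta^2W}$.*

*(b) A fixed $\tau$-bounded schedule keeps $\|x^j\|\le C\|x^0\|$ for all $j\le2s/(\gamma\psi(2s))$, where $1/0=\infty$.*

Escape with constant probability thus requires $\theta=\mathcal O(W^{-1/2})$. Doubling the duration must nearly double the step, and the step must be $\mathcal O(1/(L\sqrt W))$.

**Corollary 4.** *Let $W\ge3$, $\tau\ge2W$, $0<\gamma\le cL$ and $1\le K\le\sqrt W$. For every rule $\psi$ there are a $\gamma$-saddle matrix and an adaptive $\tau$-bounded scheduler such that, with probability at least $1-Ce^{-cK^2}$ over a uniform direction of $x^0$,*

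$$\|x^j\|\le C\|x^0\|\qquad\text{for all }j\le\frac{\tau\sqrt W L}{K\gamma}.$$

*Proof.* Take $s=\lfloor(\tau+1)/2\rfloor$. Apply part (a) if $L\psi(2s)\ge K/\sqrt W$, and part (b) otherwise. ∎

## 5 Duration-Weighted ACGD: Overview and Convergence Results

Theorem 3 points to the rule $\psi(s)=\alpha s$ with $\alpha$ near $1/(L\tau\sqrt W)$. We call an execution of (1) with this rule a *run*. A run begins by sending its initial point to all workers and discarding unfinished jobs. No worker waits during a run.

**Virtual Iterates.** Let $r_i(t)$ be the index of the last iterate among $x^0,\dots,x^t$ read by worker $i$. For a run on $f$, define

$$y^0=x^0,\qquad y^{t+1}=y^t+v^t,\qquad v^t=-\alpha\sum_iP_i\nabla f(x^{r_i(t)}),\qquad \omega_t=\frac1{8\tau}\sum_{s=t-2\tau}^{t-1}\|v^s\|,$$

with $v^s=0$ for $s<0$. The sequence $y^t$ spreads each update evenly over its duration. The server knows $y^t$, $v^t$ and $\omega_t$ after $t+\tau+1$ iterations, without extra gradients.

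> **Algorithm 1: Duration-Weighted ACGD.** The parameters $\gamma,\iota,\alpha,T,R,\sigma,n_{\rm tr}$ are given in Appendix A.
>
> **(1) Descent.** Start a run on $f$ from the current point. Let $n$ be the first index with $\|v^n\|+\omega_n\le\alpha\epsilon$. Set $a=y^n$, and have each worker compute its block of $\nabla f(a)$.
>
> **(2) Probe.** Draw $\xi\sim\mathcal N(0,\sigma^2I)$. Start a run from $\xi$ on
> $$g(x)=f(a+x)-f(a)-\langle\nabla f(a),x\rangle .$$
> The probe *succeeds* if $\|\xi\|\le4\sigma\sqrt d$ and $\|y^t\|\ge R$ for some $t\le T$. It then returns the first such vector $y$.
>
> **(3) Decision.** If $n_{\rm tr}$ independent probes all fail, output $a$. Otherwise move to $a\pm\frac{\gamma}{30\iota\rho}\frac{y}{\|y\|}$ and return to (1). Choose the sign so that the move has nonpositive inner product with $\nabla f(a)$.

**Theorem 5 (Main Convergence Theorem).** *Let $f$ satisfy Assumption 1, let $0<\epsilon\le L^2/\rho$, and let $\delta\in(0,1)$. Under every adaptive $\tau$-bounded scheduler, Algorithm 1 stops after*

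$$\tilde{\mathcal O}\bigg(\tau\sqrt W L\Big(\frac{\Delta_f}{\epsilon^2}+\frac1{\sqrt{\rho\epsilon}}\Big)\bigg)$$

*iterations. With probability at least $1-\delta$, its output is an $\epsilon$-second-order stationary point.*

**Remark.** **(1)** For fixed $W$ and $\tau$ this is the rate of perturbed gradient descent. The dependence on $d$ is poly-logarithmic, in contrast with Theorem 1.

**(2)** Synchronous perturbed gradient descent costs $\tilde{\mathcal O}(\tau L\Delta_f/\epsilon^2)$ in the same units, so Algorithm 1 does not beat synchronization. Corollary 4 shows that no rule in (1) removes the factor $\sqrt W$ from the escape time, or makes that time sublinear in $\tau$.

## 6 Duration-Weighted ACGD: Attaining Convergence

**Large-Gradient Regions.** The first two statements are deterministic and hold along every $\tau$-bounded schedule.

**Lemma 6 (Guaranteed Decrease).** *Every run on a function $f$ with $L$-Lipschitz gradient satisfies*

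$$f(y^n)\le f(y^0)-\frac1{2\alpha}\sum_{t<n}\|v^t\|^2 .$$

**Theorem 7 (Large Gradient Scenario).** *Under Assumption 1, step (1) stops at an index $n\le4(f(y^0)-f(a))/(\alpha\epsilon^2)$, and $\|\nabla f(a)\|\le\epsilon$.*

**Saddle-Point Regions.** The next theorem is the core of the upper bound. Its good set of perturbations is chosen before the schedule.

**Theorem 8 (Saddle Point Scenario).** *Let $f$ satisfy Assumption 1.*

*(a) If $\lambda_{\min}(\nabla^2f(a))\le-\gamma$, there is a set of perturbations $\xi$ of probability at least $1/2$ on which the probe succeeds for every $\tau$-bounded schedule.*

*(b) After any successful probe, step (3) decreases $f$ by at least $\mathscr F=\gamma^3/(3(30\iota)^3\rho^2)$.*

**Remark.** A probe lasts $T=\tilde{\mathcal O}(\tau\sqrt WL/\gamma)$ iterations. At the saddle of a quadratic we have $g=f$, so the probe is an instance of (1). Each block of $y^t$ lies between two values of that block in the actual iterates. Success therefore forces $\|x^j\|\ge R/\sqrt W\gg\|\xi\|$ for some $j\le T+\tau+1$. This matches Corollary 4 up to logarithmic factors.

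**Proof Sketch.** We expand the unstable coordinate as a series in the delay errors. Each error matrix is a sum of $\mathcal O(\log W)$ averages of matrices from a fixed family of size $9^W$. The term of order $k$ is then controlled, for all schedules at once, by maxima of $9^{Wk}$ Gaussian variables. This costs a factor of order $\sqrt{Wk}$, whatever the dimension. Appendix E gives the proof.

## 7 Conclusion

Bounded delays suffice for first-order convergence of ACGD, but they do not suffice for efficient escape from saddle points. Two workers whose speeds depend on the iterates can defeat either a single perturbation or persistent noise. Weighting updates by their durations removes the exponential barrier and attains the optimal escape time $\tilde\Theta(\tau\sqrt WL/\gamma)$ among delay-based rules when $\tau\ge2W$. Our lower bounds concern the family (1). They do not apply to methods that use a shared clock or buffers to simulate synchronous rounds.

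# Appendix

## A Parameters and Inequalities

Algorithm 1 uses

$$\gamma=\sqrt{\rho\epsilon},\qquad\iota=C_0\ln\frac{2d\tau L}{\gamma},\qquad\alpha=\frac{10^{-4}}{L\tau\sqrt W\iota^2},\qquad T=\Big\lceil\frac{2\iota}{\alpha\gamma}\Big\rceil,$$

$$R=\frac{\gamma e^{-\iota}}{\rho W^{3/2}},\qquad\sigma=32e^{-\iota}R,\qquad n_{\rm tr}=\Big\lceil\log_2\frac{1+\Delta_f/\mathscr F}{\delta}\Big\rceil .$$

Since $W\le d$ and $\gamma\le L$, a large absolute constant $C_0$ ensures

$$\iota\ge\max\{10,\ \ln T,\ \lceil\log_22W\rceil\},\qquad\alpha T\le\frac{3\iota}\gamma,\qquad16\sigma^2dL\le\frac{\gamma R^2}{24\iota}.\tag{2}$$

We use three standard facts.

**(F1)** If $Z_1,\dots,Z_n$ are centered Gaussian variables with variances at most $b^2$, then $\mathbb E\max_i|Z_i|\le b\sqrt{2\ln(2n)}$.

**(F2)** If $Z$ is a $b$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{b^2\theta^2/2}$ for all real $\theta$.

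**(F3)** If $x$ is uniform on the unit sphere of $\mathbb R^d$ and $\dim E=k<d$, then $\Pr[\|\Pi_Ex\|^2\le k/(4d)]\le e^{-k/4}$ (Dasgupta and Gupta, 2003).

Symbols introduced in Appendices B to D are local to the appendix in which they appear.

## B Detailed Proof of the Two-Worker Trap

### B.1 An Amplifier Built From Projections

Define three *speed matrices*

$$A_0=I,\qquad A_1=\tfrac14P_1+P_2,\qquad A_2=P_1+\tfrac14P_2 .$$

Under $A_1$ worker 1 is slow, and under $A_2$ worker 2 is slow. Let $\Pi_V^A$ be the projection onto $V$ that is orthogonal for the inner product $\langle x,A^{-1}y\rangle$. Its Euclidean norm is at most $2$.

A *wire* is a unit vector $q$. Its *type* is $p=\|P_1q\|^2$, and its *mass* is $\mu_A(q)=q^\top A^{-1}q$. The mass is $1+3p$ under $A_1$ and $4-3p$ under $A_2$.

To *merge* wires $q,q'$ with disjoint supports is to replace them by $q''=aq+bq'$, where $a,b>0$ and $a^2+b^2=1$. The projection $\Pi^A_{\mathbb Rq''}$ acts by

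$$\xi q+\xi'q'\ \longmapsto\ \Big(w\frac\xi a+(1-w)\frac{\xi'}b\Big)q'',\qquad w=\frac{a^2\mu_A(q)}{a^2\mu_A(q)+b^2\mu_A(q')}.\tag{3}$$

If the types of $q$ and $q'$ differ, then $w$ differs between $A_1$ and $A_2$. In that case the two outputs determine $(\xi,\xi')$.

A *gadget* takes two wires $q,q'$ of type $4/5$ and $N+2$ fresh coordinate vectors, where $N$ is even. It performs $N+3$ merges in order.

1. Merge $q'$ with a fresh coordinate of block 2, using $(a,b)=(1/2,\sqrt3/2)$. The new type is $1/5$.
2. Merge the result with $q$, using $a=b$. The new type is $1/2$.
3. Merge the result with a fresh coordinate of block 1, using $(a,b)=(\sqrt{2/5},\sqrt{3/5})$. The new type is $4/5$.
4. Perform $N$ *chain merges* with $(a,b)=(1/2,\sqrt3/2)$, taking fresh coordinates alternately from blocks 2 and 1. The type alternates between $1/5$ and $4/5$, and ends at $4/5$.

A choice of $A_1$ or $A_2$ for each merge gives one output coefficient through (3).

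**Lemma 9 (Amplification).** *There are an even absolute constant $N$ and a set $\Omega$ of such choices with the following property. For all coefficients $\xi,\xi'$ of the input wires and all values of the fresh coordinates, the average over $\Omega$ of the squared output is at least $16(\xi^2+\xi'^2)$.*

*Proof.* Let $\xi_0$ be the coefficient after the first three merges. Each of them joins wires of different types. Working backwards, the eight possible values of $\xi_0$ determine all four inputs of these merges. One of the eight choices therefore has $\xi_0^2\ge c_0(\xi^2+\xi'^2)$, where $c_0>0$ does not depend on $N$.

In a chain merge, $w=17/32$ if the worker owning $4/5$ of the wire is slow. Call this choice *nominal*. The other choice gives $w=2/17$. Let $\phi_l$ be the value of the fresh coordinate of the $l$-th chain merge, divided by $\sqrt3/2$. Then (3) reads

$$\xi_l=2w\xi_{l-1}+(1-w)\phi_l .$$

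A nominal merge thus multiplies changes in its input wire by $17/16$.

Fix $\xi_0$. Consider the nominal sequence and the $N$ sequences that differ from it in one place. Let $M$ be the largest absolute output among them, and let $\xi_l$ denote the nominal coefficients. Comparing outputs gives

$$\Big(\frac{17}{16}\Big)^{N-l}\Big(\frac{17}{32}-\frac2{17}\Big)|2\xi_{l-1}-\phi_l|\le2M .$$

Hence $|\xi_l-2\xi_{l-1}|=\frac{15}{32}|2\xi_{l-1}-\phi_l|\le\frac52M(16/17)^{N-l}$. It follows that

$$|\xi_0|\le2^{-N}|\xi_N|+\sum_{l=1}^N2^{-l}|\xi_l-2\xi_{l-1}|\le4M(16/17)^N .$$

Let $\Omega$ combine the eight initial choices with these $N+1$ sequences. The average squared output is at least

$$\frac{c_0(17/16)^{2N}}{128(N+1)}(\xi^2+\xi'^2).$$

A large even $N$ gives the claim. ∎

### B.2 The Saddle Matrix

Let $n$ be the largest integer with $(N+4)2^n\le d$. Take $2^n$ wires of type $4/5$, each supported on its own pair of coordinates, and let $U_0$ be their span.

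At level $k=1,\dots,n$, pair the current wires and apply a gadget to each pair, using separate fresh coordinates. Let $U_k$ be the span of the output wires. Then $U_n=\mathbb Rq$ for a single wire $q$. Reserve two more coordinate vectors $z_1,z_2$, in blocks 1 and 2 respectively. At most $(N+4)2^n$ coordinates have been used. Assign the others to block 1.

Let $V_{-1}=\mathbb R^d$. Let $V_0$ be spanned by $U_0$, all fresh coordinates, and $z_1,z_2$. The gadgets of one level perform their merges in parallel. Each of the $n(N+3)$ parallel steps replaces pairs of spanning vectors by their merges, and so defines the next subspace. With $m=n(N+3)+1$, we obtain

$$V_0\supset V_1\supset\dots\supset V_{m-1}=\operatorname{span}(q,z_1,z_2).$$

For $1\le l<m$, the spanning vectors have disjoint supports. So on $V_{l-1}$ the projection $\Pi^A_{V_l}$ applies (3) to each merged pair and fixes the other spanning vectors.

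Finally put

$$v=\frac q{\sqrt2}+\frac{z_1+z_2}2,\qquad u=\frac{z_1-z_2}{\sqrt2},\qquad V_m=\operatorname{span}(v,u).$$

For a small absolute constant $\beta$ chosen below, define

$$G=\sum_{l=0}^m\beta^l\big(\Pi_{V_{l-1}}-\Pi_{V_l}\big)+\beta^{m+1}(vv^\top-uu^\top),\qquad h=\beta^{m+2},\qquad H=Lh^2G .$$

Since $m=\mathcal O(\log d)$, the matrix $H$ has the spectrum required by Theorem 1. In the rest of this appendix, implicit constants do not depend on $\beta$, $d$ or $\psi$.

### B.3 Realizing the Projections by a Schedule

We use only concatenations of the words $12222$ and $11112$. All such schedules are $4$-bounded.

**Lemma 10 (Simulation).** *Let $A$ be a speed matrix and $1\le t\le\beta^{-m-1}$. By appending such words, the scheduler can move the current iterate $x$ to $e^{-tAG}x+\mathcal O(\beta)\|x\|$. All intermediate iterates have norm $\mathcal O(\|x\|)$.*

*Proof.* The update is $x^{j+1}=x^j-\eta_jP_{i_j}Gx^{r_j}$, where $\eta_j=Lh^2\psi(s_j)\le h^2$. By induction, $\|x^l\|\le2\|x^j\|$ for $j-4\le l\le j$. Indeed, this bound gives $\|x^{j+1}-x^j\|\le2\eta_j\|x^j\|$, and $(1-2h^2)^{-4}\le2$.

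Put $Q=\psi(5)$ and $Q'=\psi(2)+3\psi(1)$. Then $Q'>0$ and $Q'\ge4Q$. In a repetition of $12222$, every copy after the first gives the two workers total step sizes $(Q,Q')$. For $11112$ the totals are $(Q',Q)$.

These two vectors generate a cone containing $(1,1)$, $(1/4,1)$ and $(1,1/4)$. By rounding, some word $(12222)^a(11112)^b$ therefore satisfies

$$\sum_j\eta_jP_{i_j}=hA+\mathcal O(h^2).$$

If this word starts at $x$, all its gradients are evaluated at points $x+\mathcal O(h)\|x\|$. It thus maps $x$ to $e^{-hAG}x+\mathcal O(h^2)\|x\|$.

In the norm $\|A^{-1/2}\cdot\|$, the matrix $e^{-hAG}$ has norm at most $e^{h\beta^{m+1}}$. Repeating the word $\lfloor t/h\rfloor$ times keeps the norm at $\mathcal O(\|x\|)$ and gives total error $\mathcal O(ht)\|x\|=\mathcal O(\beta)\|x\|$. ∎

**Lemma 11 (Separation of Scales).** *Let $0\le l\le m$, and let $A$ be a speed matrix. Define $B:V_l\to V_l$ by $\langle y,A^{-1}Bx\rangle=\langle y,Gx\rangle$ for all $x,y\in V_l$. Then, for $0\le t\le\beta^{-l-1}$,*

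$$\big\|e^{-tAG}-e^{-tB}\Pi^A_{V_l}\big\|\le C\big(e^{-t\beta^l/4}+\beta\big).$$

*Proof.* Put $S''=A^{1/2}G\Pi_{V_l}A^{1/2}$ and $S'=A^{1/2}GA^{1/2}-S''$. Then $\|S''\|\le\beta^{l+1}$. The matrix $S'$ is positive semidefinite with kernel $A^{-1/2}V_l$, and its nonzero eigenvalues are at least $\beta^l/4$. Let $\Pi$ be the orthogonal projection onto this kernel.

Let $\dot y=-(S'+S'')y$ with $\|y(0)\|=1$. On the given time interval, $\|y(t)\|\le e$. Variation of constants gives

$$\|(I-\Pi)y(t)\|\le e^{-t\beta^l/4}+4e\beta .$$

Moreover,

$$\Pi\dot y=-\Pi S''\Pi y-\Pi S''(I-\Pi)y,$$

and the norm of the last term has integral $\mathcal O(\beta)$. Hence $\Pi y(t)=e^{-t\Pi S''\Pi}\Pi y(0)+\mathcal O(\beta)$. Conjugating by $A^{1/2}$ proves the claim. ∎

Take $t=\beta^{-l-1/2}$ in both lemmas, and note that $\|B\|\le2\beta^{l+1}$. It follows that **the scheduler can apply any $\Pi^A_{V_l}$ with error $\mathcal O(\sqrt\beta)\|x\|$.**

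### B.4 Proof of Theorem 1

Put $\nu=(8(N+4))^{-1/2}$ and $\mathcal K=\{x:\|\Pi_{U_0}x\|\ge\nu\|x\|\}$. Since $\dim U_0\ge d/(2(N+4))$, fact (F3) proves (a). Now let $0\ne x^0\in\mathcal K$.

**Concentrating the perturbation.** Let $a_k$ and $b_k$ be the norms of the components of the iterate in $U_k$ and $U_k^\perp$ after level $k$. Initially $b_0/a_0\le1/\nu$.

At level $k$, the scheduler first applies the orthogonal projection onto $V_{(k-1)(N+3)}$. It then applies the $N+3$ merges of that level. It uses the sequence in $\Omega$ for which the exact projections give the largest component in $U_k$.

Summing Lemma 9 over the gadgets shows that exact projections would give $a_k\ge4a_{k-1}$. They would also give $b_k\le b_{k-1}$, because the remaining component consists of the unchanged later fresh coordinates and $z_1,z_2$. Including the errors, with $\beta'=C\sqrt\beta$,

$$a_k\ge4a_{k-1}-\beta'(a_{k-1}+b_{k-1}),\qquad b_k\le b_{k-1}+\beta'(a_{k-1}+b_{k-1}).$$

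If $\beta'(1+1/\nu)\le1/2$, induction gives $a_k\ge3a_{k-1}$ and

$$\frac{b_k}{a_k}\le\frac12\frac{b_{k-1}}{a_{k-1}}+\beta'\le\frac1\nu .$$

Thus $b_n/a_n\le2^{-n}/\nu+2\beta'$. The scheduler next applies $\Pi_{V_m}$, which sends $q$ to $v/\sqrt2$. The iterate is now within an angle $\mathcal O(2^{-n}+\sqrt\beta)$ of the line $\mathbb Rv$.

**Balancing forever.** Write $x=\xi v+\zeta u+r$ with $r\perp V_m$. For a small absolute constant $t_0$, consider the cone

$$|\zeta|\le2t_0|\xi|,\qquad\|r\|\le t_0^2|\xi| .\tag{4}$$

Let $M_i\succeq I$ be the Gram matrix of $(v,u)$ for $A_i^{-1}$, where $i=1,2$. Its off-diagonal entry is $3/(2\sqrt2)$ for $i=1$ and $-3/(2\sqrt2)$ for $i=2$. For $l=m$, the operator of Lemma 11 is $B=\beta^{m+1}M_i^{-1}\operatorname{diag}(1,-1)$. Also

$$-M_i^{-1}(1,0)^\top=(-\kappa_i,\pm\kappa_i')^\top,$$

where $\kappa_i,\kappa_i'\in(0,1]$ are absolute constants and the sign is determined by $i$.

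Start in (4) and simulate $A_i$ for time $t_0\beta^{-m-1}$. Choose $\beta$ so small that the errors in Lemmas 10 and 11 total at most $t_0^2|\xi|/2$. The new coordinates satisfy

$$\xi^+=(1-\kappa_it_0+\mathcal O(t_0^2))\xi,\qquad\zeta^+=\zeta\pm\kappa_i't_0\xi+\mathcal O(t_0^2)|\xi|,\qquad\|r^+\|\le t_0^2|\xi|/2 .$$

The scheduler picks $i$ so that the change in $\zeta$ opposes $\zeta$. Then $|\zeta^+|\le(2-\kappa_i'+\mathcal O(t_0))t_0|\xi|$. For small $t_0$, the cone (4) is preserved and $|\xi|$ shrinks by a constant factor.

Fix $N$, then $t_0$, then $\beta$. For large $d$ the first phase ends in (4), and so $x^j\to0$. The first phase has $\mathcal O(\log d)$ operations, each multiplying the norm by $\mathcal O(1)$. This gives the bound $d^C\|x^0\|$. ∎

## C Detailed Proof of the Noisy Trap

Take the quadratic

$$\frac\lambda2(x_1-x_2)^2-\frac\gamma4(x_1+x_2)^2,\qquad\lambda=h_0L,$$

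where $h_0\le1/96$ is a small absolute constant. Put $h=\eta\lambda\le h_0$ and $K=\lambda/\gamma$. We may assume that $K$ exceeds a large absolute constant, since otherwise the bound is trivial.

Measure $x$ in units of $\eta\sigma$. Write $z=x_1+x_2$ and $w=x_1-x_2$, and let $\pi_j=1$ if $i_j=1$ and $\pi_j=-1$ otherwise. The dynamics are

$$z_{j+1}=z_j+\Delta_j,\qquad w_{j+1}=w_j+\pi_j\Delta_j,\qquad\Delta_j=-h\pi_jw_{r_j}+b_j+\zeta_j,\tag{5}$$

where $b_j=\eta\gamma z_{r_j}/2$ and the $\zeta_j$ are independent standard Gaussians. The sign $\pi_j$ depends only on earlier noise. Hence the variables $\pi_j\zeta_j$ are also independent standard Gaussians.

For a small absolute constant $c_1$, put $b=c_1\sqrt h$ and $Z=2c_1K/\sqrt h$. In the original units, $Z$ is at most $\sigma/\gamma$. Until $|z|$ reaches $Z$, we have $|b_j|\le b$.

**Step 1: Individual updates are small.** Outside an event of probability $2Je^{-K/2}$, all $|\zeta_j|\le\sqrt K$ for $j<J$. We have

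$$w_{j+1}=(1-h)w_j+h(w_j-w_{r_j})+\pi_j(b_j+\zeta_j).$$

Since $j-r_j\le2$, induction gives $h|w_j|\le3\sqrt K$ and $|\Delta_j|\le D:=5\sqrt K$ until $|z|$ reaches $Z$.

Suppose that $|z|$ first reaches $Z$ by time $J$, with $z>0$. The negative case is symmetric. Before that time there is an interval $I=[a,a')$ of complete rounds, each beginning with $z>0$, such that $z_{a'}-z_a\ge Z-6D$. Put

$$n=|I|,\qquad S=\sum_{j\in I}|w_{r_j}|,\qquad X=D+\sum_{j\in I}|\Delta_j| .$$

**Step 2: The scheduler creates an inward drift.** Let $\bar w_j$ be the value of $w$ at the start of the round containing $j$. If that round starts at $3k$, then $|w_{r_j}-\bar w_j|\le\sum_{l=3k-2}^{3k+1}|\Delta_l|$. Therefore $\sum_I|w_{r_j}-\bar w_j|\le6X$.

When $z>0$, the condition $|x_1|\ge|x_2|$ is equivalent to $w\ge0$. It follows that $\sum_I\pi_j\bar w_j=\frac13\sum_I|\bar w_j|$, and so

$$\sum_I\pi_jw_{r_j}\ge S/3-8X .$$

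By (5), $X\le D+hS+nb+\sum_I|\zeta_j|$. Since $h\le1/96$,

$$z_{a'}-z_a\le-\frac{hS}4+2nb+D+\sum_I(\zeta_j+8h|\zeta_j|).\tag{6}$$

**Step 3: The noise keeps $S$ large.** Let $M=\lceil1/h\rceil$, and divide time into cells $[2Ml,2M(l+1))$. For cell $l$, define

$$N_l=\sum_{j\in\text{cell }l}\Big(1-\frac{|j-(2l+1)M|}M\Big)\pi_j\zeta_j .$$

These are independent centered Gaussians with variances between $2M/3$ and $2M$. Substitute $\pi_j\zeta_j=w_{j+1}-w_j+hw_{r_j}-\pi_jb_j$ and sum by parts. This gives

$$|N_l|\le h\sum_{j\in\text{cell }l}\big(|w_{j+1}|+|w_{r_j}|\big)+2Mb .$$

Each iterate $x^t$ with $t\ge1$ is read for exactly one job, which is delivered at a time in $[t,t+2]$. Summing over the cells contained in $[a,a'-3)$ therefore gives $\sum_l|N_l|\le2hS+nb$. Combined with (6), this shows that

$$Q_I:=3nb+\sum_I(\zeta_j+8h|\zeta_j|)-\frac18\sum_l|N_l|\ \ge\ Z-7D\ \ge\ Z/2 .$$

**Step 4: This is exponentially unlikely.** Fix a deterministic interval $I$ and put $\theta=c_1\sqrt h$. By (F2),

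$$\mathbb Ee^{2\theta(\zeta_j+8h|\zeta_j|)}\le e^{16\theta h+3\theta^2}.$$

Since $\theta\sqrt M\le1$, we also have $\mathbb Ee^{-\theta|N_l|/4}\le e^{-c\theta\sqrt M}$, with $c$ independent of $c_1$ and $h_0$. At least $n/(2M)-3$ cells occur in $Q_I$. The Cauchy–Schwarz inequality yields

$$\mathbb Ee^{\theta Q_I}\le C\exp\Big(n\theta\big(3b+8h+2\theta-c\sqrt h\big)\Big)\le C$$

when $c_1$ and $h_0$ are small. Hence $\Pr[Q_I\ge Z/2]\le Ce^{-c_1^2K}$. A union bound over both signs and at most $J^2$ intervals proves Theorem 2. ∎

## D Detailed Proof of the Necessary Step Sizes

### D.1 The Instance and Its Schedules

Each worker owns one coordinate. There are $n=W-2$ *leaves* $x_1,\dots,x_n$, a *hub* $y$, and a *filler*. With $x$ denoting the whole vector, put

$$m=\frac1{\sqrt n}\sum_{i=1}^nx_i,\qquad f(x)=\frac\lambda2\|x\|^2-(\lambda+\gamma)\,y\,m .$$

The coordinates $z=(m+y)/\sqrt2$ and $p=(m-y)/\sqrt2$ have curvatures $-\gamma$ and $2\lambda+\gamma$. All other eigenvalues equal $\lambda$.

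Let $t$ be a small absolute constant. We will take $\lambda\in\{\lambda_0,\lambda_0/2\}$, where $\lambda_0=t^3L$, and we assume $\gamma\le\lambda_0/2$. Put

$$\beta=1+\gamma/\lambda\le2,\qquad h=\lambda\psi(2s),\qquad h_1=\lambda\psi(s),\qquad\chi=(1-h_1)^2-(1-h).$$

Then $h,h_1\le t^3$ and $|\chi|\le2t^3$.

Divide time into periods with positions $0,\dots,2s-1$. The hub writes at position $2s-1$, and leaf $i$ writes at position $2s-1-i$. A leaf declared *fast* also writes at position $s-1-i$. The filler takes all other positions. Every such schedule is $\tau$-bounded. The filler is decoupled, and its absolute value never increases.

Begin with one start-up period with no fast leaves. Number the later periods $k=0,1,\dots$, and let a superscript $k$ denote the value at the start of period $k$. Let $y^{-1}$ be the hub value one period earlier. The first job of a leaf in period $k$ has read $y^{k-1}$, and its second job, if any, has read $y^k$. Thus (1) gives exactly

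$$y^{k+1}=(1-h)y^k+h\beta m^k,$$

$$x_i^{k+1}=(1-h)x_i^k+\frac{h\beta y^{k-1}}{\sqrt n}+\mathbf 1_{\{i\text{ fast}\}}\Big[\chi x_i^k+\frac\beta{\sqrt n}\big(h_1(y^k-y^{k-1})-\chi y^{k-1}\big)\Big].\tag{7}$$

### D.2 Proof of Theorem 3

**Part (b).** Declare no leaf fast. The start-up period changes the norm by at most a constant factor. By (7), $\max\{|m^k|,|y^k|,|y^{k-1}|\}$ then grows by a factor of at most $1+\gamma\psi(2s)$ per period. The deviations of the leaves from their mean do not grow. This proves (b) for either value of $\lambda$.

**Choice of $\lambda$.** Assume from now on that $\psi(2s)>0$. Put $a=\psi(2s)-2\psi(s)$, so that $\chi/\lambda=a+\lambda\psi(s)^2$. For one of the two values of $\lambda$,

$$|\chi|/\lambda\ge\tfrac17\big(|a|+\lambda_0\psi(s)^2\big).$$

Also $\lambda_0\psi(2s)^2\le8(|a|+\lambda_0\psi(s)^2)$. With this value of $\lambda$ we get $|\chi|/h\ge ct^3\theta$. Define

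$$N=\lceil t/h\rceil,\qquad N'=\min\{N,\lfloor t^2/|\chi|\rfloor\},\qquad\kappa=N'|\chi| .$$

Then $ct^4\theta\le\kappa\le t^2$.

**The invariant.** A *stage* consists of $N$ periods, which we renumber from $0$. At the start of a stage, put

$$w=\frac1{\sqrt n}\sum_i|x_i^0|,\qquad Y=\kappa w/t .$$

The scheduler will maintain

$$|z^0|\le\kappa w,\qquad|p^0|\le Y,\qquad|y^{-1}|\le2Y.\tag{8}$$

It chooses $S$ to be either the set of positive leaves or the set of negative leaves. It declares $S$ fast during the first $N'$ periods of the stage. Note that $\sum_Sx_i^0/\sqrt n=(m^0\pm w)/2$.

In the estimates for one stage, implicit constants do not depend on $t$. By (8), $|m^0|,|y^0|\le Y\le tw$. Suppose inductively that $|m^l|,|y^l|\le2Y$ in the earlier periods of the stage. Then $\sum_l|y^l-y^{l-1}|=\mathcal O(Y)$, and (7) gives

$$x_i^k=\mu_i^kx_i^0+\mathcal O(\kappa w)/\sqrt n,\qquad\mu_i^k=(1-h)^k(1+\mathcal O(\kappa))\in[0,1].\tag{9}$$

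In particular, $\sum_Sx_i^k/\sqrt n=\pm w/2+\mathcal O(tw)$. Summing (7) over the leaves gives

$$m^{k+1}=(1-h)m^k+h\beta y^k+\phi^k,\qquad\phi^k=\pm\mathbf 1_{\{k<N'\}}\chi w/2+e^k,$$

where

$$\sum_k|e^k|=\mathcal O(t\kappa w+\kappa Y+t^3Y)=\mathcal O(t\kappa w).$$

Equivalently,

$$z^{k+1}=(1+h(\beta-1))z^k+\phi^k/\sqrt2,\qquad p^{k+1}=(1-h(\beta+1))p^k+\phi^k/\sqrt2 .$$

For small $t$, these recursions give $|z^k|\le2tY$ and $|p^k|\le(1+t)Y$. Hence $|m^k|,|y^k|\le Y$, which closes the induction.

The scheduler chooses $S$ so that the main term of $\phi^k$ opposes $z^0$. At the end of the stage,

$$|z^N|\le\Big(1-\frac1{2\sqrt2}+\mathcal O(t)\Big)\kappa w\le0.7\kappa w,$$

$$|p^N|\le e^{-2t}Y+\Big(\frac1{2\sqrt2}+\mathcal O(t)\Big)tY\le(1-1.5t)Y .$$

Also $|y^{N-1}|\le Y$. By (9), the new value of $w$ is $(1-t+\mathcal O(t^2))w$. So (8) holds for the next stage when $t$ is small.

Fix such a $t$. Then $w$ decreases geometrically, and the unstable coordinate tends to zero. By (9), the Euclidean norm of the leaves increases by at most $\mathcal O(\kappa w)$ per stage. All iterates therefore stay within a constant multiple of the initial norm.

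**The initial condition.** Condition (8) is invariant under scaling, so we may take the starting vector to be standard Gaussian. The start-up period multiplies each leaf by a factor in $[1-t^3,1]$ and adds a term of size at most $2t^3|y^{-1}|/\sqrt n$. By (F2), $w\ge\sqrt n/2$ with probability at least $1-Ce^{-cn}$.

The variables $z^0,p^0,y^{-1}$ are centered Gaussians with bounded variances. Thus (8) fails with probability at most $Ce^{-c\kappa^2n}\le Ce^{-c\theta^2W}$. ∎

## E Detailed Proof of the Main Convergence Theorem

### E.1 Descent Along Large-Gradient Regions

A job of duration $s$ has step size $\alpha s$. It follows that $P_kx^r=P_ky^{r_k(r)}$ for every $k$ and $r$. Since $t-r_i(t)\le\tau$,

$$y^t-x^{r_i(t)}=\sum_{s=\max(0,t-2\tau)}^{t-1}\ \sum_kM^{t,s}_{ik}P_kv^s,\qquad M^{t,s}_{ik}=\mathbf 1\{r_k(r_i(t))\le s\}.\tag{10}$$

*Proof of Lemma 6.* Write $v^t=-\alpha\nabla f(y^t)+e^t$. By (10) and $\alpha L\tau\sqrt W\le1/8$,

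$$\|e^t\|\le\alpha L\sqrt W\sum_{s=t-2\tau}^{t-1}\|v^s\|\le\omega_t .$$

The Cauchy–Schwarz inequality gives $\sum_{t<n}\omega_t^2\le\frac1{16}\sum_{t<n}\|v^t\|^2$. By smoothness,

$$f(y^{t+1})-f(y^t)\le-\frac{\|v^t\|^2}\alpha+\frac{\omega_t\|v^t\|}\alpha+\frac L2\|v^t\|^2 .$$

Sum over $t<n$, and use Cauchy–Schwarz and $\alpha L\le1/2$. ∎

*Proof of Theorem 7.* We have $\alpha\|\nabla f(y^t)\|\le\|v^t\|+\omega_t$, which gives the gradient bound. If the stopping test fails for all $t<n$, then

$$n\alpha^2\epsilon^2\le\sum_{t<n}(\|v^t\|+\omega_t)^2\le\frac{25}{16}\sum_{t<n}\|v^t\|^2\le4\alpha\big(f(y^0)-f(y^n)\big).$$

Since $f$ is bounded below, the run stops within the stated bound. ∎

### E.2 Escape Under All Schedules

Let $H=\nabla^2f(a)$ and $\ell=\lceil\log_22W\rceil$. Let $\mathcal D$ be the set of matrices $DHD'$, where $D$ and $D'$ have the form $\sum_id_iP_i$ with $d_i\in\{-1,0,1\}$. This set has at most $9^W$ members, each of norm at most $L$.

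**Lemma 12 (Structure of Delay Errors).** *For every schedule, the matrix $E^{t,s}=\sum_{i,k}M^{t,s}_{ik}P_iHP_k$ belongs to $\ell\cdot\operatorname{conv}\mathcal D$.*

*Proof.* Let $a_i=r_i(t)$, and let $b_k$ be the first index greater than $s$ that worker $k$ reads. Then $M^{t,s}_{ik}=\mathbf 1\{a_i<b_k\}$. Replace these numbers by their ranks among the at most $2W$ distinct values, written with $\ell$ bits.

We have $a_i<b_k$ exactly when, for a unique $l$, the first $l-1$ bits agree and the $l$-th bits are $0$ and $1$ respectively. Assign an independent random sign to each bit string.

On block $i$, let $D_l$ be the sign assigned to the first $l-1$ bits of $a_i$ if its $l$-th bit is $0$, and zero otherwise. Define $D_l'$ in the same way from the $b_k$, with $l$-th bit $1$. Then $E^{t,s}=\sum_{l=1}^\ell\mathbb E[D_lHD_l']$. ∎

*Proof of Theorem 8(a).* Let $u$ be a unit eigenvector for the smallest eigenvalue $-\gamma_0\le-\gamma$ of $H$. Put

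$$\mu=1+\alpha\gamma_0,\qquad T_0=\lceil2\iota/(\alpha\gamma_0)\rceil\le T .$$

Then $\mu^{T_0}\ge e^\iota$.

**Step 1: A series for the unstable coordinate.** Apply (10) to the run on $g$. It gives $v^t=-\alpha Hy^t+\zeta^t$, where

$$\zeta^t=\alpha\sum_{s=\max(0,t-2\tau)}^{t-1}E^{t,s}v^s+\alpha\nu^t,\qquad\nu^t=\sum_iP_i\big(Hx^{r_i(t)}-\nabla g(x^{r_i(t)})\big).$$

Set $\zeta^{-1}=\xi$, $K_0=I$, and $K_n=-\alpha H(I-\alpha H)^{n-1}$ for $n\ge1$. Then

$$y^t=\sum_{s=-1}^{t-1}(I-\alpha H)^{t-1-s}\zeta^s,\qquad v^t=\sum_{s=-1}^tK_{t-s}\zeta^s .$$

For $\bar\zeta^t=\mu^{-t-1}\zeta^t$, we obtain

$$\mu^{-T_0}\langle u,y^{T_0}\rangle=\sum_{t=-1}^{T_0-1}\langle u,\bar\zeta^t\rangle,\qquad\bar\zeta=b+b'+\mathcal A\bar\zeta .\tag{11}$$

Here $b$ equals $\xi$ at time $-1$ and is zero elsewhere. The sequence $b'$ is zero at time $-1$ and equals $\alpha\mu^{-t-1}\nu^t$ for $t\ge0$. The operator $\mathcal A$ is

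$$(\mathcal Az)^t=\alpha\sum_{s=\max(0,t-2\tau)}^{t-1}\ \sum_{t'=-1}^s\mu^{t'-t}E^{t,s}K_{s-t'}z^{t'} .$$

It is strictly lower triangular in time. So $\bar\zeta=\sum_{k\ge0}\mathcal A^k(b+b')$, and the sum is finite.

**Step 2: The series is summable.** For $0\le x\le1$ we have $x(1-x)^{n-1}\le1/n$. Hence $\|K_n\|\le1/n+\alpha\gamma_0\mu^{n-1}$ for $n\ge1$. By (2),

$$\sum_{n=0}^{T_0}\mu^{-n}\|K_n\|\le2+\ln T_0+\alpha\gamma_0T_0\le5\iota .$$

Each $s$ occurs for at most $2\tau$ values of $t$. For every fixed $t'$ it follows that

$$\sum_{s,t}\alpha\,\ell L\,\mu^{t'-t}\|K_{s-t'}\|\le10\tau\alpha L\iota^2=\frac1{1000\sqrt W}=:q.\tag{12}$$

By Lemma 12, $\mathcal A$ therefore has norm at most $q$ for the norm $\sum_t\|z^t\|$.

**Step 3: A bound for all schedules.** For $k\ge1$, put $Z_k=\sum_t\langle u,(\mathcal A^kb)^t\rangle$. This is a sum of terms

$$\alpha^k\mu^{t_0-t_k}\big\langle u,\ E^{t_k,s_k}K_{s_k-t_{k-1}}\cdots E^{t_1,s_1}K_{s_1-t_0}\,\xi\big\rangle$$

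over the chains $-1=t_0<s_1<t_1\le s_2<\dots\le s_k<t_k<T_0$ with $t_l-s_l\le2\tau$. The set of chains does not depend on the schedule.

The inner product is linear in each matrix $E^{t_l,s_l}$. By Lemma 12, its absolute value is at most

$$\ell^k\max_{F_1,\dots,F_k\in\mathcal D}\big|\langle u,F_kK_{s_k-t_{k-1}}\cdots F_1K_{s_1-t_0}\xi\rangle\big| .$$

This quantity does not depend on the schedule either. It involves at most $9^{Wk}$ Gaussian variables, so by (F1) its expectation is at most

$$3\sigma\sqrt{Wk}\,(\ell L)^k\prod_l\|K_{s_l-t_{l-1}}\| .$$

Summing over chains with (12), and then over $k$, gives

$$\mathbb E\sup_{\text{schedules}}\sum_{k\ge1}|Z_k|\le3\sigma\sqrt W\sum_{k\ge1}\sqrt k\,q^k\le12\sigma\sqrt Wq=0.012\,\sigma .$$

Consider the three conditions

$$\sup_{\text{schedules}}\sum_k|Z_k|\le\frac\sigma8,\qquad|\langle u,\xi\rangle|\ge\frac\sigma4,\qquad\|\xi\|\le4\sigma\sqrt d .\tag{13}$$

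They fail with probabilities at most $0.1$, $0.2$ and $1/16$ respectively. So they hold together with probability greater than $1/2$, and they concern $\xi$ alone.

**Step 4: The nonlinear term.** Assume (13), and suppose that some schedule has $\|y^t\|<R$ for all $t\le T_0$. Then $\|x^r\|^2\le WR^2$ for $r\le T_0$. The Lipschitz Hessian gives $\|\nu^t\|\le\rho W^{3/2}R^2/2$.

Since $\sum_{t\ge0}\alpha\mu^{-t-1}=1/\gamma_0$, the contribution of $b'$ to (11) is at most

$$\frac1{1-q}\cdot\frac{\rho W^{3/2}R^2}{2\gamma_0}\le e^{-\iota}R .$$

Therefore

$$|\langle u,y^{T_0}\rangle|\ge e^\iota\big(\sigma/4-\sigma/8-e^{-\iota}R\big)=3R,$$

which is a contradiction. ∎

*Proof of Theorem 8(b).* Let $y=y^n$ be the returned vector. By (2), $L\|\xi\|^2\le\gamma R^2/(24\iota)$. In particular, $\|\xi\|\le R/2$ and $n\ge1$. All earlier virtual iterates have norm less than $R$. Hence $\|v^{n-1}\|\le\alpha LWR\le R$, and $\|y\|\le2R$.

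Apply Lemma 6 to $g$, and use Cauchy–Schwarz and $\|y-\xi\|\ge\|y\|/2$:

$$g(y)\le\frac L2\|\xi\|^2-\frac{\|y-\xi\|^2}{2\alpha T}\le-\frac{\gamma\|y\|^2}{48\iota}.$$

Since $\frac12y^\top Hy\le g(y)+\frac\rho6\|y\|^3$ and $\iota\ge10$,

$$\frac{y^\top Hy}{\|y\|^2}\le-\frac\gamma{24\iota}+\gamma e^{-\iota}\le-\gamma',\qquad\gamma':=\frac\gamma{30\iota}.$$

Step (3) has length $\gamma'/\rho$ and a nonpositive first-order term. It decreases $f$ by at least $\gamma'^3/(2\rho^2)-\gamma'^3/(6\rho^2)=\mathscr F$. ∎

### E.3 Proof of Theorem 5

By Lemma 6, step (1) never increases $f$. By Theorem 8(b), each move in step (3) decreases $f$ by at least $\mathscr F$. The algorithm therefore visits at most $1+\Delta_f/\mathscr F$ anchors $a$.

By Theorem 7, the stopping indices of all descent runs sum to at most $4\Delta_f/(\alpha\epsilon^2)$. Each anchor requires $\mathcal O(\tau)$ further iterations to detect the stop and compute $\nabla f(a)$. It also requires at most $n_{\rm tr}$ probes of $T+\tau+1$ iterations each. The total is

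$$\mathcal O\Big(\frac{\Delta_f}{\alpha\epsilon^2}+\Big(1+\frac{\Delta_f}{\mathscr F}\Big)n_{\rm tr}T\Big)=\tilde{\mathcal O}\bigg(\tau\sqrt WL\Big(\frac{\Delta_f}{\epsilon^2}+\frac1\gamma\Big)\bigg),$$

where we used $\rho^2/\gamma^4=\epsilon^{-2}$.

Every anchor satisfies $\|\nabla f(a)\|\le\epsilon$. Suppose an anchor has $\lambda_{\min}(\nabla^2f(a))<-\gamma$. Conditionally on the past, Theorem 8(a) shows that all its probes fail with probability at most $2^{-n_{\rm tr}}$, whatever the scheduler does. A union bound over the anchors bounds the probability of an incorrect output by $\delta$. ∎
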